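\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{innercond}{Condition}
\newenvironment{cond}[1]{\renewcommand\theinnercond{#1}\innercond}{\endinnercond}

\title{A Characterization of Minimax Product Priors\\ in the Sparse Normal Means Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van der Pas, Salomond and Schmidt-Hieber gave sufficient conditions for a scale mixture of normals to produce a posterior that contracts at the minimax rate over nearly black vectors. We determine all priors with independent and identically distributed coordinates that have this property. The law of a coordinate may depend on the dimension in any way, and it need not be symmetric, have a density or be a scale mixture. Two conditions are together necessary and sufficient: one compares the prior masses of neighbouring intervals, and the other bounds a truncated second moment. We also characterize the priors whose posterior mean has the minimax rate, and those for which the posterior or its mean attains the exact minimax constant. For scale mixtures the criterion reduces to two inequalities for the mixing measure, and we compute the asymptotic maximal risk of every mixture that satisfies them. Finally, a single plug-in rule makes every optimal family of priors adaptive to the sparsity, preserving both the minimax rate and the minimax constant.
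\end{abstract}

\section{Introduction}

Suppose that we observe $X^n=(X_1,\ldots,X_n)$, where
\[
X_i=\theta_{0,i}+\varepsilon_i,\qquad i=1,\ldots,n,
\]
with independent standard normal errors, and that at most $p_n=o(n)$ coordinates of $\theta_0$ differ from zero. Under squared Euclidean loss the minimax risk is $(2+o(1))p_n\log(n/p_n)$ \cite{DJHS}. A common Bayesian model draws the coordinates independently from a distribution $G_n$. We ask for which $G_n$ the posterior reaches the minimax benchmark.

Positive answers were first found one family at a time, for instance for spike-and-slab priors \cite{JS,CV}, the horseshoe \cite{CPS,PKV}, its relatives with polynomial tails \cite{GC} and the spike-and-slab Lasso \cite{Roc}. The Laplace prior is known to fail \cite{CSV}. Van der Pas, Salomond and Schmidt-Hieber \cite{PSS} brought many of these results under one theorem. Put
\[
b_n=\sqrt{\log(n/p_n)},\qquad s_n=\frac{p_n}{n}\,b_n^2 .
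\]
Their Theorem 2.1 concerns $G_n=\int\mathcal N(0,u)\pi_n(u)\,du$. It gives the minimax rate for the posterior and for its mean under three assumptions:
\begin{itemize}
\item[(S1)] $\pi_n$ is an exponential times a uniformly regularly varying function, and $\pi_n(u)\gtrsim(p_n/n)^Ke^{-cu}$ for $u\ge u_*$, with constants $K,c,u_*$;
\item[(S2)] $\int_0^1\pi_n(u)\,du$ is bounded away from zero;
\item[(S3)] $\int_{s_n}^\infty(u\wedge b_n^3u^{-1/2})\pi_n(u)\,du+b_n\int_1^{b_n^2}u^{-1/2}\pi_n(u)\,du\lesssim s_n$.
\end{itemize}
They also show, by exhibiting one prior, that the bound on $\int_{s_n}^1u\pi_n(u)\,du$ in (S3) cannot be relaxed. Their theorem is silent on priors that violate the assumptions, and it does not identify the constant in the rate.

Subsequent work has obtained finer results for particular classes. The posterior mean attains the minimax constant for horseshoe-type priors \cite{GC} and for further global-local priors \cite{QG}. Song \cite{Song} proved that every polynomial tail is compatible with the minimax rate, and that the posterior radius comes arbitrarily close to the optimal one if the tail is heavy enough. For smooth mixing densities with a polynomial-logarithmic tail, Han \cite{Han} determined which scales of the form $c(p_n/n)^rb_n^q$ make the posterior mean asymptotically minimax, and expanded its risk to higher order. Adaptation to $p_n$ is studied for specific families in \cite{PSV,CM,Song,PC}. We know of no criterion that decides the question for an arbitrary prior, or even for an arbitrary scale mixture.

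This article provides such a criterion. For an arbitrary sequence of probability measures $G_n$, we give necessary and sufficient conditions for the minimax rate (Theorem \ref{thm:main}) and for the minimax constant (Theorem \ref{thm:sharp}), both for the posterior and for its mean. For scale mixtures it turns out that the regular variation in (S1) and the second term of (S3) can be dropped, and that the tails may be lighter than those of any fixed Laplace distribution (Theorem \ref{thm:mix}). The same conditions suffice for adaptation (Theorem \ref{thm:adapt}).

Some ingredients are classical. Brown \cite{Brown} showed that boundedness of the risk of a Bayes estimator $\widehat\theta$ is governed by boundedness of the shrinkage $x-\widehat\theta(x)$, and bounded shrinkage is also central in \cite{JS}. From \cite{PKV,PSS} we take the separate treatment of zero and nonzero means, and the splitting of the observations near $\sqrt2\,b_n$. There are two main new steps. The first is an asymptotically exact formula for the maximal shrinkage in terms of prior masses, valid uniformly over all priors. The second is the observation that a small risk at zero forces the marginal density to be proportional to the normal density, up to bounded factors, all the way to the splitting point. This turns upper bounds into equivalences.

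Section \ref{sec:main} contains the conditions and the theorems. Section \ref{sec:ex} derives the exact range of hyperparameters for several priors, and Section \ref{sec:disc} is a discussion. The proofs are collected in Appendix \ref{sec:proofs}.

\emph{Notation.} The set of vectors with at most $p_n$ nonzero coordinates is $\ell_0[p_n]$. Throughout, $p_n$ is an integer with $1\le p_n=o(n)$, which may stay bounded. We write $S$ for the support of $\theta_0$, and $\|v\|_I^2=\sum_{i\in I}v_i^2$. The standard normal density and upper tail probability are $\phi$ and $\Phi^c$. The relations $\lesssim$ and $\asymp$ hold up to constants for all large $n$, and $\sim$ means that the ratio tends to one.

\section{Main results}\label{sec:main}

Let $G_n$ be any probability measure on $\mathbb R$ and take the prior
\begin{equation}\label{eq:prior}
\theta_1,\ldots,\theta_n\ \text{independent},\qquad \theta_i\sim G_n .
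\end{equation}
The posterior is $\Pi(\cdot\mid X^n)$ and its mean is $\widehat\theta$. For $I$ equal to $S$, $S^c$ or $\{1,\ldots,n\}$, we consider three forms of rate optimality:
\begin{align}
&\sup_{\theta_0\in\ell_0[p_n]}\E_{\theta_0}\Pi\big(\|\theta-\theta_0\|_I^2>M_np_nb_n^2\mid X^n\big)\to0\quad\text{for every }M_n\to\infty,\tag{C}\\
&\sup_{\theta_0\in\ell_0[p_n]}\E_{\theta_0}\int\|\theta-\theta_0\|_I^2\,\Pi(d\theta\mid X^n)=O(p_nb_n^2),\tag{R}\\
&\sup_{\theta_0\in\ell_0[p_n]}\E_{\theta_0}\|\widehat\theta-\theta_0\|_I^2=O(p_nb_n^2).\tag{M}
\end{align}
For the full vector, the suprema in (R) and (M) are denoted by $R_n$ and $\widehat R_n$. The conclusions of Theorem 2.1 in \cite{PSS} are (C) and (M) for the three choices of $I$.

We begin with the condition for the nonzero means. For a probability measure $G$ and $j\in\mathbb Z$, let $g_j=G([j-\frac12,j+\frac12))$, and define
\begin{equation}\label{eq:Lambda}
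\Lambda(G)=\sup_{j:\,g_j>0}\ \max_{\sigma=\pm1}\ \inf_{d=1,2,\ldots}\Big\{\frac d2+\frac1d\log\frac{g_j}{g_{j+\sigma d}}\Big\},
\end{equation}
where $\log(g_j/0)=\infty$. Roughly, the expression in braces is the distance by which an observation must lie beyond cell $j$ before the posterior prefers cell $j+\sigma d$. We write $\Lambda_n=\Lambda(G_n)$.

\begin{cond}{1}\label{c1}
$\Lambda_n=O(b_n)$.
\end{cond}

The quantity $\Lambda_n$ is needed for exact constants. For rates one can use the following form, which is equivalent to Condition \ref{c1} by Lemma \ref{lem:blocks}. It says that the masses of adjacent intervals with length of order $b_n$ differ by at most a power of $n/p_n$.

\begin{cond}{1$'$}\label{c1p}
There are constants $h,K>0$ such that the intervals $B_x=[x-hb_n,x+hb_n]$ satisfy $G_n(B_{x\pm2hb_n})\ge(p_n/n)^KG_n(B_x)$ for all large $n$ and all $x\in\mathbb R$.
\end{cond}

For the zero means, define $\zeta_n$ by $2\Phi^c(\zeta_n)=p_n/n$, so that $\zeta_n\sim\sqrt2\,b_n$, and put
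\[
w_n(\theta)=\int_{-\zeta_n}^{\zeta_n}\phi(x-\theta)\,dx,\qquad Z_n=\int e^{-\theta^2/2}\,G_n(d\theta).
\]
The weight $w_n$ is a smoothed indicator of $[-\zeta_n,\zeta_n]$. The normalization $Z_n$ is of order one whenever $G_n([-1,1])$ is.

\begin{cond}{2}\label{c2}
$\displaystyle V_n:=\frac1{Z_n}\int\theta^2w_n(\theta)\,G_n(d\theta)=O(s_n)$.
\end{cond}

\begin{cond}{3}\label{c3}
$\displaystyle U_n:=\frac1{Z_n^2}\iint\theta\eta\,e^{\theta\eta}\,w_n(\theta+\eta)\,G_n(d\theta)G_n(d\eta)=O(s_n)$.
\end{cond}

The double integral converges absolutely and is nonnegative, see \eqref{eq:UV}. Condition \ref{c2} implies Condition \ref{c3}, and Section \ref{sec:lap} shows that the converse is false. Our main result is the following.

\begin{thm}\label{thm:main}
Let $X^n\sim\mathcal N(\theta_0,I_n)$, and let the prior be \eqref{eq:prior} with arbitrary $G_n$.
\begin{itemize}
\item[(i)] For $I=S$, each of (C), (R) and (M) is equivalent to Condition \ref{c1}.
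\item[(ii)] Suppose that Condition \ref{c1} holds, or that every $G_n$ is a scale mixture of centred normals. For $I=S^c$, each of (C) and (R) is equivalent to Condition \ref{c2}, and (M) is equivalent to Condition \ref{c3}.
\item[(iii)] For the full vector, without any assumption on $G_n$,
\[
\text{(C)}\iff\text{(R)}\iff\text{Conditions \ref{c1} and \ref{c2}},\qquad
\text{(M)}\iff\text{Conditions \ref{c1} and \ref{c3}}.
\]
\end{itemize}
\end{thm}

Contraction is often proved by bounding second moments and applying Markov's inequality. By part (iii), this method loses nothing for product priors. In particular, the mean of a rate optimal posterior is always a rate optimal estimator.

\subsection{The minimax constant}

The same three quantities decide whether the constant is optimal.

\begin{thm}\label{thm:sharp}
For the prior \eqref{eq:prior} with arbitrary $G_n$, the following are equivalent:
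\begin{itemize}
\item[(a)] $\sup_{\theta_0\in\ell_0[p_n]}\E_{\theta_0}\Pi(\|\theta-\theta_0\|^2>Mp_nb_n^2\mid X^n)\to0$ for every constant $M>2$;
\item[(b)] $R_n\le(2+o(1))p_nb_n^2$;
\item[(c)] $\Lambda_n^2\le(2+o(1))b_n^2$ and $V_n=o(s_n)$.
\end{itemize}
Moreover, $\widehat R_n\le(2+o(1))p_nb_n^2$ if and only if $\Lambda_n^2\le(2+o(1))b_n^2$ and $U_n=o(s_n)$.
\end{thm}

\subsection{Scale mixtures of normals}

Let $G_n=\int\mathcal N(0,u)\,\pi_n(du)$, where $\pi_n$ is any probability measure on $[0,\infty)$. Atoms are allowed, also at zero. In this case $Z_n=\int(1+u)^{-1/2}\pi_n(du)$.

\begin{cond}{A}\label{cA}
There is a constant $K>0$ such that, for all large $n$,
\[
\int_{[u,\infty)}v^{-1/2}\,\pi_n(dv)\ge Z_n\Big(\frac{p_n}n\Big)^{Ku}\qquad\text{for all }u\ge1 .
\]
\end{cond}

\begin{cond}{B}\label{cB}
$\displaystyle\int\Big(u\wedge\frac{b_n^3}{\sqrt u}\Big)\pi_n(du)=O(Z_ns_n)$.
\end{cond}

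\begin{thm}\label{thm:mix}
For scale mixtures of normals, Condition \ref{c1} is equivalent to Condition \ref{cA}, and Condition \ref{c2} is equivalent to Condition \ref{cB}. Hence the posterior contracts at the minimax rate if and only if Conditions \ref{cA} and \ref{cB} hold. In that case
\[
R_n\sim p_n\Lambda_n^2+nV_n\qquad\text{and}\qquad\widehat R_n\sim p_n\Lambda_n^2 .
\]
\end{thm}

The theorem of \cite{PSS} follows at once. Since $Z_n\le1$, integrating the lower bound in (S1) over $[u+u_*,u+u_*+1]$ gives Condition \ref{cA}. Assumption (S2) gives $Z_n\gtrsim1$, and then the first term of (S3) gives Condition \ref{cB}.

\subsection{Unknown sparsity}

It is suggested in \cite{PSS} that an estimate of $p_n$ could be plugged into a general prior, provided that the posterior mean is monotone in the hyperparameter. We prove a result of this type that needs no monotonicity.

Our conditions depend on $(n,p_n)$ only through $p_n/n$. We can therefore impose them on a sequence of priors $G^{(j)}$, $j=0,1,\ldots$, by setting $(n,p_n)=(2^j,1)$ and letting $j\to\infty$. To select $j$ we use a step-up rule of the kind introduced in \cite{BH} and applied to sparse estimation in \cite{ABDJ}. Put $t(k)=\sqrt{2\log(16n/k)}$. Let $\widehat k$ be the largest $k\in\{1,\ldots,n\}$ such that at least $k$ of the $|X_i|$ exceed $t(k)$, and let $\widehat k=1$ if there is no such $k$. The plug-in posterior is the posterior for the prior \eqref{eq:prior} with coordinate law $G^{(j)}$, evaluated at $j=\widehat\jmath=\lfloor\log_2(n/\widehat k)\rfloor$.

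\begin{thm}\label{thm:adapt}
Suppose that $\Lambda(G^{(j)})<\infty$ for all $j$, and let $R_n$ and $\widehat R_n$ refer to the plug-in posterior. The following holds for every sequence $1\le p_n=o(n)$. If $(G^{(j)})$ satisfies Conditions \ref{c1} and \ref{c2}, then $R_n=O(p_nb_n^2)$. If it satisfies (c) of Theorem \ref{thm:sharp}, then $R_n\le(2+o(1))p_nb_n^2$. Both conclusions hold for $\widehat R_n$ if $V_n$ is replaced by $U_n$ in the assumptions.
\end{thm}

The rate here is $p_n\log(n/p_n)$, whereas \cite{PSV,PC} obtain $p_n\log n$ for their procedures. In contrast to Theorem 3.1 of \cite{Song}, the size of the signals is unrestricted.

\section{Examples}\label{sec:ex}

The value of $\Lambda_n$ can often be read off from the tails. Suppose that, uniformly in $j$,
\begin{equation}\label{eq:easy}
\log(1/g_j)=A_n\1\{j\ne0\}+h_n(j)+o(A_n),
\end{equation}
where $A_n\to\infty$ and the functions $h_n$ have a common Lipschitz constant. Then $\Lambda_n^2\sim2A_n$. For the upper bound take $d=\lceil\sqrt{2A_n}\rceil$ in \eqref{eq:Lambda}. For the lower bound take $j=0$ and use $d/2+A/d\ge\sqrt{2A}$. All hyperparameters below may depend on $n$ unless they are called fixed.

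\subsection{Priors with polynomial tails}

Let $G_n$ be the law of $\tau Y$, where $\tau\to0$ and $Y$ has a fixed density of exact order $|y|^{-1-2a}$ as $|y|\to\infty$, with $a>0$. The horseshoe has $a=1/2$. Here $Z_n\to1$, and \eqref{eq:easy} holds with $A_n=2a\log(1/\tau)$. Since $w_n\ge1/3$ on $[-\zeta_n,\zeta_n]$ for large $n$ and $w_n(\theta)\le\Phi^c(|\theta|-\zeta_n)$, we have $V_n\asymp\tau^2\E[Y^2;|Y|\le\zeta_n/\tau]$. Thus the posterior contracts at the minimax rate if and only if $\log(1/\tau)\lesssim b_n^2$ and
\[
\tau^{2a}\lesssim\frac{p_n}nb_n^{2a}\quad(a<1),\qquad \tau^2\lesssim\frac{p_n}n\quad(a=1),\qquad \tau^2\lesssim s_n\quad(a>1).
\]
The upper limits for $\tau$ found in \cite{PSS} are therefore exact for $a=1/2$ and $a\ge1$, and can be raised for $1/2<a<1$. In agreement with \cite{Song}, no polynomial tail is too heavy.

\subsection{The normal-gamma and inverse-Gaussian priors}

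These priors \cite{GB,CD} have mixing densities proportional to $u^{\tau-1}e^{-\beta u}$ and $u^{-3/2}e^{-\tau^2/u-\beta u}$. Let $\beta>0$ be fixed and $\tau\to0$. Recall that
\[
\int_0^\infty u^{\lambda-1}e^{-c/u-\beta u}\,du=2(c/\beta)^{\lambda/2}\mathcal K_\lambda(2\sqrt{c\beta}),
\]
and that the Bessel function satisfies $\mathcal K_\lambda(y)\asymp y^{-1/2}e^{-y}$ for $|\lambda|\le1$ and $y$ bounded away from zero. On $|\theta|\ge1/2$ the density of $G_n$ is therefore of exact order $\tau|\theta|^{-q}e^{-\sqrt{2\beta}|\theta|}$, with $q=1-\tau$ and $q=3/2$ respectively. So \eqref{eq:easy} holds with $A_n=\log(1/\tau)$. The variance of $G_n$ is $c_\beta\tau$, with $c_\beta=1/\beta$ and $c_\beta=1/\sqrt\beta$ respectively. Hence $Z_n\to1$, and $V_n\sim c_\beta\tau$ by dominated convergence.

It follows that the posterior contracts at the minimax rate if and only if $\log(1/\tau)\lesssim b_n^2$ and $\tau\lesssim s_n$. The upper limit exceeds that of \cite{PSS} by a factor $b_n$. In this range
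\[
R_n\sim2p_n\log(1/\tau)+c_\beta n\tau,\qquad\widehat R_n\sim2p_n\log(1/\tau).
\]
With $\tau=p_n/n$, both posteriors attain the minimax constant although their tails are exponential. By Theorem \ref{thm:adapt} they also do so with $\tau=2^{-\widehat\jmath}$.

\subsection{A spike with a Laplace slab}\label{sec:lap}

Let $G_n$ mix a point mass at zero with the density $\frac\gamma2e^{-\gamma|\theta|}$, where $\gamma\ge1$ and the slab has weight $\omega\in(0,1]$. Then $\log(1/g_j)=\log(1/\omega)\1\{j\neq0\}+\gamma|j|+O(\gamma)$. Optimizing over $d$ in \eqref{eq:Lambda}, and using $j=0$ and $j=1$ for the lower bound, we get
\[
\Lambda_n=\gamma+\sqrt{2\log(1/\omega)}+O(\sqrt\gamma).
\]
Also $Z_n\asymp1$ and $V_n\asymp\omega/\gamma^2$. So (C) holds if and only if $\gamma\lesssim b_n$, $\log(1/\omega)\lesssim b_n^2$ and $\omega\lesssim\gamma^2s_n$. Slabs with growing $\gamma$ were already used in \cite{CSV}. For $\omega=1$ the requirements are incompatible, which is the failure of the Laplace prior mentioned in the introduction.

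Now fix $\gamma$. The function $L$ in \eqref{eq:UV} satisfies $L'(x)\asymp\omega xe^{(x-\gamma)^2/2}$ for $x>0$, so that $U_n\asymp\omega^2\zeta_n^2e^{-2\gamma\zeta_n}/s_n$. Subject to $\log(1/\omega)\lesssim b_n^2$, the posterior is rate optimal exactly when $\omega\lesssim s_n$, and its mean exactly when $\omega\lesssim s_ne^{\gamma\zeta_n}/\zeta_n$. That the two can behave differently was discovered by Castillo and Mismer \cite{CM}, for the marginal maximum likelihood choice of $\omega$.

\subsection{A lattice prior}

Let $G_n$ put mass proportional to $\omega^{|k|}$ at $km$, $k\in\mathbb Z$, with $m=\lfloor\sqrt2\,b_n\rfloor$ and $\omega=p_n/(nb_n)$. Geometric lattice priors are familiar from minimax theory \cite{Joh}. We have $\Lambda_n=m/2+\log(1/\omega)/m\sim\sqrt2\,b_n$ and $V_n\lesssim\omega m^2=o(s_n)$. The posterior attains the minimax constant, although the gaps in the support of the prior grow without bound.

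\section{Discussion}\label{sec:disc}

For a product prior, minimax contraction depends on two features only: how quickly the mass can change between neighbouring intervals of length about $b_n$, and how large the second moment is below the threshold $\zeta_n$. A pole at zero, regular variation and a mixture representation are convenient for constructing priors and for computation, but none of them is required.

Our risk formulas are of first order, and do not separate priors at the finer scales considered in \cite{Han}. We have not characterized hierarchical priors or marginal maximum likelihood procedures, and Theorem \ref{thm:adapt} gives sufficient conditions only. The coverage of credible sets is also outside the scope of these results.

\appendix
\section{Proofs}\label{sec:proofs}

We first fix notation, then derive the theorems from three lemmas, and finally prove the lemmas. Probabilities and expectations refer to the joint law of the data and a draw $\theta$ from the posterior. For a single coordinate with prior $G$, let $\mu(d\theta)=Z^{-1}e^{-\theta^2/2}G(d\theta)$ be the posterior at $x=0$, and set
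\[
F(x)=-\log\int e^{-(x-\theta)^2/2}\,G(d\theta),\qquad L(x)=\int e^{\theta x}\,\mu(d\theta).
\]
Both functions are smooth, $L(0)=1$, and
\[
\widehat\theta(x)=\frac{L'(x)}{L(x)}=x-F'(x),\qquad Q(x):=\E[\theta^2\mid x]=\frac{L''(x)}{L(x)}.
\]
The derivative of $\widehat\theta$ is the posterior variance, so $\widehat\theta$ is nondecreasing and $F''\le1$. The maximal shrinkage is $T(G)=\sup_x|F'(x)|\in[0,\infty]$. For $G=G_n$ we write $T_n=T(G_n)$, and we denote the risks at zero by $\rho_n=\int Q\phi$ and $\widehat\rho_n=\int\widehat\theta^{\,2}\phi$. We abbreviate $\zeta=\zeta_n$ and $J=[-\zeta,\zeta]$. By Fubini's theorem,
\begin{equation}\label{eq:UV}
V_n=\int_JL''\phi,\qquad U_n=\int_J(L')^2\phi .
\end{equation}
Mills' ratio and l'H\^opital's rule give
\begin{equation}\label{eq:mills}
\zeta^2\sim2b_n^2,\qquad\zeta\phi(\zeta)\sim s_n,\qquad\int_0^\zeta\frac{dx}{\phi(x)}\sim\frac1{\zeta\phi(\zeta)}\sim\frac1{s_n}.
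\end{equation}
For the zero means we need the following property: there is a constant $K\ge0$ such that, for all large $n$,
\begin{equation}\label{eq:growth}
\Pi\big(|\theta|>|x|+K\zeta+r\mid x\big)\le2e^{-r^2/2}\qquad\text{for all }x\in\mathbb R,\ r\ge0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By the inequalities of Markov and Jensen, (R) implies (C) and (M).

(i) By Lemma \ref{lem:TL}, Condition \ref{c1} is equivalent to $T_n=O(b_n)$. This implies (R) by Lemma \ref{lem:signal}(a). If the condition fails, then along a subsequence there are finite $t_n<T_n$ with $t_n/b_n\to\infty$. Lemma \ref{lem:signal}(b) shows that (M) fails, and that (C) fails for $M_n=t_n/b_n$ on this subsequence.

(ii) Under Condition \ref{c1}, property \eqref{eq:growth} follows from Lemma \ref{lem:signal}(a). For scale mixtures it holds with $K=0$, because given $x$ and the variance $u$ the law of $\theta$ is $\mathcal N(zx,z)$ with $z=u/(1+u)\in[0,1)$. For $I=S^c$ the three suprema are attained at $\theta_0=0$. Since $ns_n=p_nb_n^2$, properties (R) and (M) say that $\rho_n=O(s_n)$ and $\widehat\rho_n=O(s_n)$, and (C) says that $\|\theta\|^2=O_P(ns_n)$ under $\theta_0=0$. Now apply Lemma \ref{lem:zero}(a) and (b).

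(iii) Each property holds for the full vector if and only if it holds for both $S$ and $S^c$. So the claim follows from (i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By Theorem \ref{thm:main}, each of (a), (b), (c) implies Conditions \ref{c1} and \ref{c2}, and each side of the last equivalence implies Conditions \ref{c1} and \ref{c3}. We may therefore assume Condition \ref{c1}, hence \eqref{eq:growth}, and by Lemma \ref{lem:zero}(d) also Condition \ref{c3}. Lemmas \ref{lem:zero}(d) and \ref{lem:TL} then give
\begin{equation}\label{eq:lower}
\Lambda_n^2\sim T_n^2\ge(2-o(1))b_n^2 .
\end{equation}
Lemma \ref{lem:signal}, with $t_n=T_n-1$ in part (b), shows that
\[
(1-o(1))p_nT_n^2+(n-p_n)\rho_n\le R_n\le p_n(T_n+3)^2+n\rho_n,
\]
and the same holds for $\widehat R_n$ and $\widehat\rho_n$. Hence
\begin{equation}\label{eq:decomp}
R_n\sim p_n\Lambda_n^2+n\rho_n,\qquad\widehat R_n\sim p_n\Lambda_n^2+n\widehat\rho_n .
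\end{equation}
By \eqref{eq:lower}, statement (b) holds if and only if $\Lambda_n^2\le(2+o(1))b_n^2$ and $\rho_n=o(s_n)$. By Lemma \ref{lem:zero}(a) this is (c). The claim about $\widehat R_n$ follows in the same way.

Statement (c) implies (a), by Markov's inequality applied to the variable $W$ of Lemma \ref{lem:signal}(a) and to $\|\theta\|_{S^c}^2$. Conversely, assume (a) and take $\theta_0$ from Lemma \ref{lem:signal}(b) with $t_n=T_n-1$. Then
\[
(1-o_P(1))p_nT_n^2+\|\theta\|_{S^c}^2\le(2+o_P(1))p_nb_n^2 .
\]
Together with \eqref{eq:lower} this gives $\Lambda_n^2\sim2b_n^2$ and $\|\theta\|_{S^c}^2=o_P(ns_n)$. Lemma \ref{lem:zero}(b) and (a) yield $V_n=o(s_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Let $\nu(du)=Z_n^{-1}(1+u)^{-1/2}\pi_n(du)$, a probability measure, and write $z=u/(1+u)$. Then
\[
\psi(x):=F(x)-F(0)=-\log\int e^{-x^2/(2+2u)}\,\nu(du),\qquad L(x)=\int e^{zx^2/2}\,\nu(du).
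\]

\emph{Condition \ref{cA}.} We have $b_n\to\infty$, and $v^{-1/2}\asymp(1+v)^{-1/2}$ for $v\ge1$. After a change of $K$, Condition \ref{cA} is therefore equivalent to
\begin{equation}\label{eq:nu}
\nu([u,\infty))\ge e^{-Kb_n^2u}\qquad\text{for all }u\ge1 .
\end{equation}
The function $\psi$ is even. The ratio $\psi'(x)/x$ is the mean of $1/(1+u)$ under $\nu$ tilted by $e^{-x^2/(2+2u)}$. It lies in $[0,1]$ and is nonincreasing for $x>0$, so $\psi(x)\ge x\psi'(x)/2$.

Assume \eqref{eq:nu}. For $0\le x\le b_n$ we have $0\le\psi'(x)\le b_n$. For $x>b_n$, the choice $u=x/b_n$ gives
\[
\psi(x)\le\frac{x^2}{2u}+Kb_n^2u=(K+\tfrac12)b_nx,
\]
and so $\psi'(x)\le(2K+1)b_n$. Thus $T_n=O(b_n)$. Conversely, let $T_n\le t$, where $t\ge1$ is a constant multiple of $b_n$. For $u\ge1$ and $x>0$,
\[
e^{-tx}\le e^{-\psi(x)}\le e^{-x^2/(4u)}+\nu([u,\infty)).
\]
With $x=8tu$ we obtain $\nu([u,\infty))\ge e^{-8t^2u}-e^{-16t^2u}\ge e^{-9t^2u}$, which is \eqref{eq:nu}. By Lemma \ref{lem:TL}, Conditions \ref{cA} and \ref{c1} are equivalent.

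\emph{Condition \ref{cB}.} We have $Z_nV_n=\int f\,d\pi_n$, where $f(u)=\E[\theta^2;|X|\le\zeta]$ for $\theta\sim\mathcal N(0,u)$ and $X\mid\theta\sim\mathcal N(\theta,1)$. Let $y=\zeta/\sqrt{1+u}$ and let $\xi$ be standard normal. Conditioning on $X$ gives
\[
f(u)=z\,P(|\xi|\le y)+z^2(1+u)\,\E[\xi^2;|\xi|\le y]\asymp z(1\wedge y)+zu(1\wedge y^3).
\]
For $y\ge1$ the right side equals $u$, and for $y<1$ it is of order $\zeta^3/\sqrt u$. So $f(u)\asymp u\wedge b_n^3u^{-1/2}$ uniformly in $u$, and Conditions \ref{cB} and \ref{c2} are equivalent.

\emph{The risks.} We claim that
\[
(1+u)^{-1/2}\big(e^{z\zeta^2/2}-1\big)\lesssim\zeta^{-3}e^{\zeta^2/2}f(u)\qquad\text{uniformly in }u\ge0 .
\]
For $u\le1$ the left side is at most $u\zeta^2e^{\zeta^2/4}$, which suffices. For $u>1$ it is at most
\[
\zeta^{-1}e^{\zeta^2/2}\,ye^{-y^2/2}\lesssim\zeta^{-1}e^{\zeta^2/2}(y^{-2}\wedge y)=\zeta^{-3}e^{\zeta^2/2}\Big((1+u)\wedge\frac{\zeta^3}{\sqrt{1+u}}\Big).
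\]
This proves the claim. Integrating it and using \eqref{eq:mills}, we find $L(\zeta)-1\lesssim V_n/(s_n\zeta^2)\to0$. Since $L$ is even and nondecreasing in $|x|$, we have $\sup_J|L-1|\to0$, and Lemma \ref{lem:zero}(c) gives $\rho_n=V_n+o(s_n)$.

By the symmetry of $\mu$, the identity $\sinh^2=(\cosh-1)(\cosh+1)$ and the Cauchy--Schwarz inequality,
\[
L'(x)^2=\Big(\int\theta\sinh(\theta x)\,\mu(d\theta)\Big)^2\le2\,(L(x)-1)\,L''(x).
\]
Hence $U_n\le2(L(\zeta)-1)V_n=o(s_n)$, and $\widehat\rho_n=o(s_n)$ by Lemma \ref{lem:zero}(a). The formulas now follow from \eqref{eq:lower} and \eqref{eq:decomp}, which used only Conditions \ref{c1} and \ref{c3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
A superscript $(j)$ marks quantities that belong to $G^{(j)}$ and the sparsity level $2^{-j}$. Write $p=p_n$. Under each of the assumptions, Conditions \ref{c1} and \ref{c3} hold. By Lemmas \ref{lem:TL} and \ref{lem:zero}(d), $\kappa=\limsup_jT^{(j)}/\zeta^{(j)}$ lies in $[1,\infty)$, and $\kappa=1$ under the assumptions for the minimax constant.

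\emph{Nonzero means.} For every $\eta>0$ there is a constant $C_\eta$ such that, for all $j$ and $x$,
\begin{equation}\label{eq:clip}
\E^{(j)}[(\theta-x)^2\mid x]^{1/2}\le(\kappa+\eta)\big(|x|\wedge\zeta^{(j)}\big)+C_\eta .
\end{equation}
Indeed, the left side is at most $T^{(j)}+2<\infty$ by Lemma \ref{lem:signal}(a). This covers any finite set of indices $j$, and it covers $|x|\ge\zeta^{(j)}-1$ for large $j$. For $|x|<\zeta^{(j)}-1$ the left side is at most $|x|+O(1)$ by Lemma \ref{lem:zero}(d).

Let $Y_1\ge\cdots\ge Y_n$ be the ordered values of the $|X_i|$. The bound $2\Phi^c(t)\le e^{-t^2/2}$ gives $\zeta^{(\widehat\jmath)}\le t(\widehat k)\le t(k)$ for $k\le\widehat k$. For $k>\widehat k$, the definition of $\widehat k$ gives $Y_k\le t(k)$. So for all data,
\[
\sum_{i\in S}\big(|X_i|\wedge\zeta^{(\widehat\jmath)}\big)^2\le\sum_{k=1}^p\big(Y_k\wedge\zeta^{(\widehat\jmath)}\big)^2\le\sum_{k=1}^pt(k)^2\le2p\log\frac{16en}p .
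\]
By \eqref{eq:clip} and Minkowski's inequality,
\[
\big(\E_{\theta_0}\|\theta-\theta_0\|_S^2\big)^{1/2}\le(\kappa+\eta)\sqrt{2p\log(16en/p)}+(C_\eta+1)\sqrt p .
\]
As $\eta$ is arbitrary, the nonzero means contribute at most $(2\kappa^2+o(1))pb_n^2$ to $R_n$, and hence to $\widehat R_n$.

\emph{Zero means.} Put $m_j=n2^{-j}$ and let $j_0$ be the smallest $j$ with $m_j<8p$. For large $n$ we have $4p\le m_{j_0}<8p$ and $j_0\asymp b_n^2$. Fix $i\notin S$ and $j<j_0$. If $\widehat\jmath=j$, then $4p\le m_j/2<\widehat k\le m_j$, so more than $m_j/2$ of the $|X_l|$ exceed $t(m_j)$. Because $p+1\le m_j/4$, at least $m_j/4$ of these have $l\notin S\cup\{i\}$. The number of such exceedances is independent of $X_i$ and binomial with mean at most $m_j/16$. By Chernoff's bound, it reaches $m_j/4$ with probability at most $\exp\{(e-1)m_j/16-m_j/4\}\le e^{-m_j/8}$. Therefore
\[
\E_{\theta_0}\|\theta\|_{S^c}^2=\sum_{i\notin S}\sum_j\E_{\theta_0}\big[Q^{(j)}(X_i);\widehat\jmath=j\big]\le\sum_{j\ge j_0}n\rho^{(j)}+\sum_{j<j_0}n\rho^{(j)}e^{-m_j/8}.
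\]
Write $n\rho^{(j)}=\delta_j(j+1)m_j$, where $\delta_j$ is finite and does not depend on $n$. Since $me^{-m/8}\lesssim1/m$, the right side is at most a constant times
\[
p\,j_0\sum_{j\ge0}\delta_j\,(1+|j-j_0|)\,2^{-|j-j_0|}.
\]
By Lemma \ref{lem:zero}(a), $\delta_j$ is bounded under Condition \ref{c2} and tends to zero under (c) of Theorem \ref{thm:sharp}. The last display is accordingly $O(pb_n^2)$ or, by dominated convergence, $o(pb_n^2)$. For the posterior mean, replace $Q^{(j)}$ by $(\widehat\theta^{(j)})^2$ and $\rho^{(j)}$ by $\widehat\rho^{(j)}$.
\end{proof}

The first lemma shows that the worst-case error at a nonzero mean is asymptotically the maximal shrinkage, for a posterior draw as well as for the posterior mean.

\begin{lem}\label{lem:signal}
(a) If $T=T(G)<\infty$, then for all $x\in\mathbb R$ and $r\ge0$,
\[
\Pi(|\theta-x|>T+r\mid x)\le2e^{-r^2/2},\qquad\E[(\theta-x)^2\mid x]\le(T+2)^2 .
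\]
For $\theta_0\in\ell_0[p]$ we have $\|\theta-\theta_0\|_S\le\sqrt p\,(T+W)$ for a random variable $W\ge0$ with $\E W^2\le9$.

(b) If $t_n\to\infty$ and $t_n<T_n\le\infty$, there are vectors $\theta_0$ with exactly $p_n$ nonzero coordinates under which both $\|\theta-\theta_0\|_S^2$ and $\|\widehat\theta-\theta_0\|_S^2$ are at least $(1-o_P(1))p_nt_n^2$.
\end{lem}

\begin{proof}
(a) Completing the square gives
\[
\E[e^{h(\theta-x)}\mid x]=e^{h^2/2+F(x)-F(x+h)}\le e^{h^2/2+T|h|}.
\]
Markov's inequality with $h=\pm r$ proves the tail bound. Integrating it yields $\E[(|\theta-x|-T)_+^2\mid x]\le4$, and the second bound follows. Finally, $|\theta_i-\theta_{0,i}|\le T+W_i$, where $W_i=|\varepsilon_i|+(|\theta_i-X_i|-T)_+$ has $\E W_i^2\le9$. Take $W^2=p^{-1}\sum_{i\in S}W_i^2$.

(b) Write $t=t_n$ and $r=\sqrt t$. After reflecting $G_n$ if necessary, there is an $x_0$ with $\widehat\theta(x_0)<x_0-t$. The set of such points is open, so we can assume that $a=x_0-1-r\ne0$. Let $X\sim\mathcal N(a,1)$. The event $X\le x_0-1$ has probability $1-\Phi^c(r)\ge1-e^{-r}$. On this event, the monotonicity of $\widehat\theta$ gives $\widehat\theta(X)\le x_0-t$ and
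\[
\E[e^\theta\mid X]=\frac{L(X+1)}{L(X)}=\exp\int_X^{X+1}\widehat\theta(x)\,dx\le e^{x_0-t},
\]
so that $\Pi(\theta>x_0-t+r\mid X)\le e^{-r}$. With probability at least $1-2e^{-r}$, both $a-\theta$ and $a-\widehat\theta(X)$ are therefore at least $t-1-2r=(1-o(1))t$. Let $p_n$ coordinates of $\theta_0$ equal $a$ and let the others be zero. By Markov's inequality, the fraction of the nonzero coordinates for which the bound fails is $o_P(1)$.
\end{proof}

The next lemma expresses the maximal shrinkage through the prior masses. Its proof compares $F$ with the Moreau envelope of $j\mapsto\log(1/g_j)$.

\begin{lem}\label{lem:TL}
For every probability measure $G$, the numbers $T=T(G)$ and $\Lambda=\Lambda(G)$ lie in $[0,\infty]$ and satisfy
\[
T\le\Lambda+2\sqrt{\Lambda+4},\qquad\Lambda\le T+2\sqrt{T+4}.
\]
\end{lem}

\begin{proof}
Put $H_j=\log(1/g_j)\in[0,\infty]$ and $F_0(x)=\min_j\{(x-j)^2/2+H_j\}$. The minimum is finite and attained. Let $\Lambda'$ be the supremum of $|x-j|$ over all $x$ and all minimizers $j$ at $x$.

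\emph{Step 1: $\Lambda'=\Lambda$.} If $j$ is a minimizer at $x$, comparison with $j+\sigma d$ gives
\[
\sigma(x-j)\le\frac d2+\frac{H_{j+\sigma d}-H_j}d\qquad\text{for all }d\ge1,\ \sigma=\pm1 .
\]
So $\Lambda'\le\Lambda$. Conversely, let $\Lambda'<t<\infty$, $g_j>0$ and $\sigma=\pm1$. A minimizer at $x=j+\sigma t$ lies within $\Lambda'$ of $x$, and so has the form $j+\sigma d$ with $d\ge1$. Comparing it with $j$ gives $d/2+(H_{j+\sigma d}-H_j)/d\le t$. So $\Lambda\le\Lambda'$.

For all $x$ and $h$, and every minimizer $j$ at $x$,
\begin{equation}\label{eq:semi}
F(x+h)\le F(x)+F'(x)h+\tfrac12h^2,\qquad F_0(x+h)\le F_0(x)+(x-j)h+\tfrac12h^2 .
\end{equation}
If $\Lambda<\infty$, applying the second inequality along finer and finer partitions shows that $F_0$ is $\Lambda$-Lipschitz.

\emph{Step 2: if $t\in\{\Lambda,T\}$ is finite, then $|F-F_0|\le t+4$.} Fix $x$ and write $a_j=|x-j|$. For $\theta$ in cell $j$,
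\begin{equation}\label{eq:cell}
e^{-a_j^2/2-a_j/2-1/8}\le e^{-(x-\theta)^2/2}\le e^{-a_j^2/2+a_j/2}.
\end{equation}

Let $t=\Lambda$. The lower bound in \eqref{eq:cell}, used for a minimizer, gives $F(x)\le F_0(x)+t/2+1/8$. For any $j$, choose $h=\pm1$ with $|x+h-j|=|a_j-1|$. Then $F_0(x)-t\le F_0(x+h)\le H_j+(a_j-1)^2/2$, that is, $g_je^{-a_j^2/2}\le e^{-F_0(x)+t+1/2-a_j}$. By the upper bound in \eqref{eq:cell},
\[
e^{-F(x)}\le e^{-F_0(x)+t+1/2}\sum_je^{-a_j/2}\le6e^{-F_0(x)+t+1/2}\le e^{-F_0(x)+t+4}.
\]

Let $t=T$. By Lemma \ref{lem:signal}(a), the interval $[x-t-2,x+t+2]$ has posterior mass at least $1/2$. It meets at most $2t+6$ cells, and these have $a_j\le t+5/2$. So \eqref{eq:cell} gives
\[
e^{-F(x)}\le2(2t+6)e^{t/2+5/4}e^{-F_0(x)}\le e^{-F_0(x)+t+4}.
\]
For the other direction, let $j$ be a minimizer at $x$, and move $x$ a distance $a_j\wedge\frac12$ towards $j$ to obtain $x'$. Every point of cell $j$ is within $\max(a_j,\frac12)$ of $x'$. Hence $F(x)\le F(x')+t/2\le F_0(x)+1/8+t/2$.

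\emph{Step 3.} Let $t=\Lambda<\infty$. By Step 2 and the Lipschitz property of $F_0$, we have $F(x)-F(x+h)\le t|h|+2(t+4)$. Take $|h|=2\sqrt{t+4}$, with sign opposite to that of $F'(x)$, in \eqref{eq:semi}. Then
\[
|F'(x)|\le t+\frac{2(t+4)}{|h|}+\frac{|h|}2=t+2\sqrt{t+4}.
\]
If $t=T<\infty$, the same argument with $F$ and $F_0$ interchanged gives $|x-j|\le t+2\sqrt{t+4}$ for every minimizer $j$ at $x$. By Step 1 this is the second inequality.
\end{proof}

We turn to the zero means.

\begin{lem}\label{lem:zero}
Assume \eqref{eq:growth}. Then the following statements hold, and (a) and (b) remain true with $o$ in place of $O$ throughout.
\begin{itemize}
\item[(a)] $\rho_n=O(s_n)$ if and only if $V_n=O(s_n)$, and $\widehat\rho_n=O(s_n)$ if and only if $U_n=O(s_n)$.
\item[(b)] Let $m_n\sim n$, and let $\theta_1,\ldots,\theta_{m_n}$ be the posterior draws for $m_n$ coordinates with true mean zero. Then $\sum_i\theta_i^2=O_P(ns_n)$ if and only if $\rho_n=O(s_n)$.
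\item[(c)] If $V_n=O(s_n)$ and $\sup_J|L-1|\to0$, then $\rho_n=V_n+o(s_n)$.
\item[(d)] Condition \ref{c2} implies Condition \ref{c3}. Under Condition \ref{c3}, $\sup_{|x|\le\zeta-1}Q(x)=O(1)$ and $T_n\ge\zeta-O(1)$.
\end{itemize}
\end{lem}

\begin{proof}
The contributions of $J$ to $\rho_n$ and $\widehat\rho_n$ are $\widetilde V=\int_J(L''/L)\phi$ and $\widetilde U=\int_J(L'/L)^2\phi$. Clearly $\widetilde U\le\widetilde V$.

\emph{Step 1: observations in $J$.} Since $\log L(x)=\int_0^x\widehat\theta$, the Cauchy--Schwarz inequality and \eqref{eq:mills} give
\begin{equation}\label{eq:logL}
\sup_J|\log L|\le\Big(\widetilde U\int_0^\zeta\frac{dx}{\phi(x)}\Big)^{1/2}\lesssim\big(\widetilde U/s_n\big)^{1/2}.
\end{equation}
So if $\widetilde U$ or $\widetilde V$ is $O(s_n)$, then $L$ is bounded on $J$, and \eqref{eq:UV} gives $U_n\lesssim\widetilde U$ and $V_n\lesssim\widetilde V$.

Conversely, $L'$ is nondecreasing, so $(L')^2\ge L'(0)^2$ on one half of $J$, and $L'(0)^2\lesssim U_n$. Also $L'(0)^2\le L''(0)\lesssim V_n$, by the Cauchy--Schwarz inequality and the convexity of $L''$. Note that $\zeta^2s_n\to0$. If $U_n$ or $V_n$ is $O(s_n)$, the convexity of $L$ therefore gives
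\begin{equation}\label{eq:Llow}
L(x)\ge1+L'(0)x\ge1-o(1)\qquad\text{uniformly for }|x|\le2\zeta,
\end{equation}
and then $\widetilde U\lesssim U_n$ and $\widetilde V\lesssim V_n$. To summarize: if any one of $U_n,V_n,\widetilde U,\widetilde V$ is $O(s_n)$, then $\widetilde U\asymp U_n$, $\widetilde V\asymp V_n$, and \eqref{eq:Llow} holds.

\emph{Step 2: consequences of \eqref{eq:growth}.} Given $x$, we have $|\theta|\le|x|+K\zeta+W$, where $W\ge0$ satisfies $P(W>r)\le2e^{-r^2/2}$. Hence $Q(x)\le(|x|+K\zeta+2)^2$. We use $\int_y^\infty x^2\phi(x)\,dx\le2y\phi(y)$ for $y\ge1$, and $\phi(\zeta+a/\zeta)\le e^{-a}\phi(\zeta)$. For each fixed $a\ge0$ these give
\begin{equation}\label{eq:far}
\limsup_n\frac1{s_n}\int_{|x|>\zeta+a/\zeta}Q\phi\le Ce^{-a},
\end{equation}
where $C$ depends only on $K$. Put $K'=K+4$. If $|x|\le2\zeta$ and $|\theta|>K'\zeta$, then $W>2\zeta$ and $|\theta|\lesssim W$. Both $\E[W^2;W>2\zeta]$ and $\int_{|x|>2\zeta}Q\phi$ are $O(\zeta^2e^{-2\zeta^2})=o(s_n)$. Therefore
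\begin{equation}\label{eq:trunc}
\sup_{|x|\le2\zeta}\E[\theta^2;|\theta|>K'\zeta\mid x]=o(s_n),\qquad\E_0[\theta^2;|\theta|>K'\zeta]=o(s_n).
\end{equation}

\emph{Step 3: if \eqref{eq:Llow} holds and $\sup_J|L-1|\to0$, then $\int_{J^c}Q\phi=o(s_n)$.} For $\zeta\ge2$,
\[
\eta_n:=\int_{|\theta|>1}e^{\zeta|\theta|}\,\mu(d\theta)\le4\int(\cosh(\zeta\theta)-1)\,\mu(d\theta)=2\big(L(\zeta)+L(-\zeta)-2\big)\to0 .
\]
Fix $a>0$, and split the posterior second moment at $|\theta|=1$ and $|\theta|=K'\zeta$. By \eqref{eq:Llow} and \eqref{eq:trunc}, uniformly for $|x|\le\zeta+a/\zeta$,
\[
Q(x)\le1+\frac{(K'\zeta)^2e^{aK'}\eta_n}{L(x)}+o(s_n)=o(\zeta^2).
\]
Since $\int_{J^c}\phi=p_n/n$, the range $\zeta<|x|\le\zeta+a/\zeta$ contributes $o(s_n)$. Now use \eqref{eq:far} and let $a\to\infty$.

\emph{Proof of (a) and (c).} The $O$-version of (a) follows from Step 1, from \eqref{eq:far} with $a=0$, and from $\widehat\theta^{\,2}\le Q$. In the $o$-version, the ``only if'' parts follow from Step 1. If $U_n$ or $V_n$ is $o(s_n)$, then $\widetilde U=o(s_n)$ by Step 1, and $\sup_J|L-1|\to0$ by \eqref{eq:logL}. Steps 1 and 3 then give the ``if'' parts. Under the assumptions of (c) we have $\widetilde V=(1+o(1))V_n$, and Step 3 applies again.

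\emph{Proof of (b).} One direction is Markov's inequality. For the other, let $Y=\sum_i\theta_i^2/(ns_n)$. By independence and the bound $1-e^{-y}\ge(y\wedge1)/2$ for $y\ge0$,
\[
\E e^{-Y}\le\exp\Big(-\frac{m_n}{2ns_n}\,\E_0[\theta_1^2\wedge ns_n]\Big).
\]
The left side is bounded away from zero if $Y=O_P(1)$, and tends to one if $Y=o_P(1)$. So $\E_0[\theta_1^2\wedge ns_n]$ is $O(s_n)$ or $o(s_n)$, respectively. Since $ns_n\ge b_n^2\gtrsim\zeta^2$, we have $\theta_1^2\1\{|\theta_1|\le K'\zeta\}\lesssim\theta_1^2\wedge ns_n$. The rest of $\rho_n$ is $o(s_n)$ by \eqref{eq:trunc}.

\emph{Proof of (d).} Under Condition \ref{c2}, Step 1 gives $U_n\lesssim\widetilde U\le\widetilde V\lesssim V_n$. Under Condition \ref{c3}, Step 1 and \eqref{eq:logL} show that $|\log L|$ is bounded on $J$. As $\theta^2\le e^\theta+e^{-\theta}$, we get
\[
Q(x)\le\frac{L(x+1)+L(x-1)}{L(x)}=O(1)\qquad\text{uniformly for }|x|\le\zeta-1 .
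\]
Hence $T_n\ge\zeta-1-\widehat\theta(\zeta-1)\ge\zeta-O(1)$.
\end{proof}

It remains to justify the alternative form of Condition \ref{c1}.

\begin{lem}\label{lem:blocks}
Conditions \ref{c1} and \ref{c1p} are equivalent.
\end{lem}

\begin{proof}
Under Condition \ref{c1}, Lemma \ref{lem:TL} lets us choose $h$ with $hb_n\ge T_n+2$ for large $n$. By Lemma \ref{lem:signal}(a), the posterior at $x$ gives mass at least $1/2$ to $B_x$. Thus
\[
\tfrac12e^{-F(x)}\le G_n(B_x)\le e^{h^2b_n^2/2}e^{-F(x)}.
\]
Since $|F(x\pm2hb_n)-F(x)|\le2h^2b_n^2$, Condition \ref{c1p} follows.

Conversely, assume Condition \ref{c1p}, and let $g_j>0$ and $\sigma=\pm1$. For large $n$, $B_j$ contains cell $j$, so $B_{j+2\sigma hb_n}$ has mass at least $e^{-Kb_n^2}g_j$. This interval meets at most $2hb_n+2$ cells. One of them, say $j+\sigma d$, satisfies $hb_n-1\le d\le3hb_n+1$ and $g_{j+\sigma d}\ge e^{-Kb_n^2}g_j/(2hb_n+2)$. With this $d$ in \eqref{eq:Lambda} we obtain $\Lambda_n=O(b_n)$.
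\end{proof}

\begin{thebibliography}{99}

\bibitem{ABDJ} Abramovich, F., Benjamini, Y., Donoho, D. L., and Johnstone, I. M. Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.} 34 (2006), 584--653.

\bibitem{BH} Benjamini, Y., and Hochberg, Y. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. Ser. B} 57 (1995), 289--300.

\bibitem{Brown} Brown, L. D. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42 (1971), 855--903.

\bibitem{CD} Caron, F., and Doucet, A. Sparse Bayesian nonparametric regression. In \emph{Proc. 25th International Conference on Machine Learning} (2008), 88--95.

\bibitem{CPS} Carvalho, C. M., Polson, N. G., and Scott, J. G. The horseshoe estimator for sparse signals. \emph{Biometrika} 97 (2010), 465--480.

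\bibitem{CM} Castillo, I., and Mismer, R. Empirical Bayes analysis of spike and slab posterior distributions. \emph{Electron. J. Stat.} 12 (2018), 3953--4001.

\bibitem{CSV} Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43 (2015), 1986--2018.

\bibitem{CV} Castillo, I., and van der Vaart, A. Needles and straw in a haystack: posterior concentration for possibly sparse sequences. \emph{Ann. Statist.} 40 (2012), 2069--2101.

\bibitem{DJHS} Donoho, D. L., Johnstone, I. M., Hoch, J. C., and Stern, A. S. Maximum entropy and the nearly black object. \emph{J. R. Stat. Soc. Ser. B} 54 (1992), 41--81.

\bibitem{GC} Ghosh, P., and Chakrabarti, A. Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems. \emph{Bayesian Anal.} 12 (2017), 1133--1161.

\bibitem{GB} Griffin, J. E., and Brown, P. J. Inference with normal-gamma prior distributions in regression problems. \emph{Bayesian Anal.} 5 (2010), 171--188.

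\bibitem{Han} Han, D. Higher-order risk comparisons of oracle-calibrated global--local priors. arXiv:2610.24352, 2026.

\bibitem{Joh} Johnstone, I. M. On minimax estimation of a sparse normal mean vector. \emph{Ann. Statist.} 22 (1994), 271--289.

\bibitem{JS} Johnstone, I. M., and Silverman, B. W. Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. \emph{Ann. Statist.} 32 (2004), 1594--1649.

\bibitem{PC} Paul, S., and Chakrabarti, A. Posterior contraction rate and asymptotic Bayes optimality for one group global-local shrinkage priors in sparse normal means problem. arXiv:2211.02472, 2022.

\bibitem{QG} Qin, Z., and Ghosh, M. Global-local shrinkage priors for asymptotic point and interval estimation of normal means under sparsity. \emph{Sankhya A} 86 (2024).

\bibitem{Roc} Ro\v{c}kov\'a, V. Bayesian estimation of sparse signals with a continuous spike-and-slab prior. \emph{Ann. Statist.} 46 (2018), 401--437.

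\bibitem{Song} Song, Q. Bayesian shrinkage towards sharp minimaxity. \emph{Electron. J. Stat.} 14 (2020), 2714--2741.

\bibitem{PKV} van der Pas, S. L., Kleijn, B. J. K., and van der Vaart, A. W. The horseshoe estimator: posterior concentration around nearly black vectors. \emph{Electron. J. Stat.} 8 (2014), 2585--2618.

\bibitem{PSS} van der Pas, S. L., Salomond, J.-B., and Schmidt-Hieber, J. Conditions for posterior contraction in the sparse normal means problem. \emph{Electron. J. Stat.} 10 (2016), 976--1000. arXiv:1510.02232.

\bibitem{PSV} van der Pas, S., Szab\'o, B., and van der Vaart, A. Adaptive posterior contraction rates for the horseshoe. \emph{Electron. J. Stat.} 11 (2017), 3196--3225.

\end{thebibliography}
\end{document}
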